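# Exact Equivariant Optimality of Principal Components and Order-Preserving Shrinkage for Gaussian Returns: Markowitz Meets Hotelling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal component analysis and nonlinear shrinkage both rest on the eigenvectors of the sample covariance matrix. We ask whether better ones exist, and whether the sample ranks them correctly. For i.i.d. Gaussian returns we give exact answers, for every dimension, sample size, and positive-definite covariance matrix. Among rotation-equivariant rules, sample principal components stochastically minimize the eigenvalues of the out-of-sample residual covariance matrix, jointly over all eigenvalues and all numbers of factors. Among all rules, they are exactly minimax over every rotation-invariant class of covariance matrices. This holds for monotone functions of the residual eigenvalues, for reconstruction error, and, given an eigenvalue gap, for squared Frobenius distance to the population eigenspace. The out-of-sample variances of the sample eigenvectors are stochastically ordered like the sample eigenvalues. Consequently, with an independent rotation-invariant signal, sorting the shrunk eigenvalues never increases the portfolio risk of Ledoit and Wolf (2014). We also prove, without normality, that their limiting shrinkage function is strictly increasing unless the limiting population spectrum is a point mass.

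KEY WORDS: Minimax estimation, nonlinear shrinkage, principal components, rotation equivariance, stochastic dominance.

JEL CLASSIFICATION NOS: C13, C38, G11.

## 1 Introduction

Nonlinear shrinkage estimates a covariance matrix by (i) keeping the sample eigenvectors and (ii) giving each of them a new variance. Ledoit and Wolf (2014) argue that, with $N$ assets, these $N$ variances are the right number of free parameters, and they derive the values that are asymptotically optimal for portfolio selection. They keep the sample eigenvectors for want of a way to improve them.

Two questions remain. Could some other function of the data deliver portfolios that capture more risk out of sample? And should the $N$ new variances respect the order of the sample eigenvalues? Both questions reach beyond finance, because every application of principal component analysis (PCA) presumes that the leading sample eigenvectors are the best directions for future data.

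The classical optimality theorems do not answer the first question. The results of Hotelling (1933), Eckart and Young (1936), Rao (1964), and Okamoto and Kanazawa (1968) evaluate eigenvectors against the matrix they were computed from. Statistical guarantees have been asymptotic (Anderson, 1963) or have held up to constants (Cai et al., 2013; Vu and Lei, 2013). The closest work for general spectra consists of the upper bounds of Reiß and Wahl (2020) and the lower bounds of Wahl (2022). The only exact result we know concerns subspace estimation under a Bingham posterior, which arises when the population has just two distinct eigenvalues; see Besson et al. (2011).

The second question goes back to the isotonized estimator of Stein (1986). Sheena and Takemura (1992) prove that estimators which violate the order are inadmissible under Stein's loss. Their argument uses the fact that this loss, like the Gaussian exponent, is linear in the *inverse* covariance matrix. Ledoit and Wolf (2014) discovered that portfolio selection is governed by the covariance matrix itself, so that argument does not apply. Bun et al. (2017) sort their estimated eigenvalues as a practical device, and the asymptotic theory continues to grow (Bodnar et al., 2026; Xie and Johnstone, 2026). Yet we know of no proof that even the limiting formula of Ledoit and Péché (2011) is monotone.

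Our first contribution is an out-of-sample version of the Eckart–Young theorem. Under normality, PCA can be coupled with any rotation-equivariant competitor so that it leaves no more residual risk, eigenvalue by eigenvalue, for all numbers of factors at once. Our second contribution is to show that PCA is exactly minimax among all rules over rotation-invariant classes, including for reconstruction error and squared Frobenius loss. Our third contribution is to prove that optimal shrinkage preserves order, both in finite Gaussian samples and in the large-dimensional limit.

The finite-sample results follow from one identity. We move an arbitrary basis toward the sample eigenvectors along the continuous QR algorithm (Deift et al., 1983). For each residual eigenvalue there is a reflection that preserves all of them and reverses the velocity of that one. The likelihood always favors the member of the pair in which residual risk is falling. These reflections are real counterparts of the Gelfand–Tsetlin torus actions of Guillemin and Sternberg (1983). Stochastic comparisons of eigenvalues were obtained for testing problems, by a different method, by Perlman and Olkin (1980).

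There are two caveats. Normality cannot simply be dropped in finite samples, and joint stochastic dominance does not extend to principal angles for general spectra. We give a counterexample for each.

Section 2 defines the loss functions. Section 3 establishes the optimality of principal components. Section 4 treats shrinkage, Section 5 presents the counterexamples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Loss Functions for Portfolio and Factor Selection

Let $y$ be a future vector of $N\ge 2$ returns with mean zero and positive-definite covariance matrix $\Sigma$. The eigenvalues of $\Sigma$ are $\tau_1\le\dots\le\tau_N$. A matrix is called *scalar* if it is a multiple of the identity $\mathbb I$. Functions act on symmetric matrices through their eigenvalues.

### 2.1 Out-of-Sample Variance

Given a signal $m\neq0$ and an estimator $\widehat\Sigma$, Ledoit and Wolf (2014) use as their loss the variance of the plug-in Markowitz portfolio:
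$$
\mathcal L(\widehat\Sigma,\Sigma,m):=m'm\,\frac{m'\widehat\Sigma^{-1}\Sigma\widehat\Sigma^{-1}m}{(m'\widehat\Sigma^{-1}m)^2}. \tag{2.1}
$$

### 2.2 Out-of-Sample Residual Risk

An orthogonal matrix $Q$ lists $N$ portfolios from least to most important. Its last $k$ columns form a matrix $B_k$ of factor portfolios. Any nested sequence of factor spaces can be represented in this way. After the best linear hedge of $y$ by $B_k'y$, the remaining covariance matrix is
$$
\Sigma-\Sigma B_k(B_k'\Sigma B_k)^{-1}B_k'\Sigma . \tag{2.2}
$$

**Definition 2.1.** *Let $\rho_{k,1}\ge\dots\ge\rho_{k,N-k}$ be the positive eigenvalues of (2.2). The* residual array *is*
$$
\rho(Q,\Sigma):=(\rho_{k,j}:\ 1\le k\le N-1,\ 1\le j\le N-k).
$$
*A* monotone loss *is a measurable real function of the residual array that is nondecreasing in each entry. It may also depend on $\tau_1,\dots,\tau_N$.*

Every orthogonally invariant norm of (2.2) is a monotone loss, and so is the indicator that such a norm exceeds a threshold. Another example is minus the generalized variance of the factors, since $\det(B_k'\Sigma B_k)=\det\Sigma/\prod_j\rho_{k,j}$.

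### 2.3 Projection Losses

Let $P$ be an orthogonal projection of rank $k$, with $1\le k<N$. Two standard losses in the PCA literature are
$$
\mathcal L^R(P,\Sigma):=\operatorname{Tr}[(\mathbb I-P)\Sigma]\qquad\text{and}\qquad \mathcal L^F(P,\Sigma):=\|P-P_\Sigma\|_F^2 . \tag{2.3}
$$
The first is the mean squared error of reconstructing $y$ by $Py$. In the second, $P_\Sigma$ projects on the $k$ leading population eigenvectors. Whenever $\mathcal L^F$ is used, we assume $\tau_{N-k}<\tau_{N-k+1}$ so that $P_\Sigma$ is well defined.

## 3 Finite-Sample Optimality of Principal Components

**Assumption 3.1** (Data Generating Process). *The $T\times N$ data matrix $Y$ has independent $\mathcal N(0,\Sigma)$ rows, where $T\ge1$ and $\Sigma$ is positive definite.*

Write $S:=Y'Y/T=U\Lambda U'$, where $\Lambda=\operatorname{Diag}(\boldsymbol\lambda)$ and $\lambda_1\le\dots\le\lambda_N$. The matrix $U=(u_1,\dots,u_N)$ is drawn uniformly among the orthogonal matrices that satisfy this equation. This convention settles the signs and, when $N>T$, the basis of the null space. PCA reports $U$, or the projection on its last $k$ columns.

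**Definition 3.1** (Rules). *A* rule *is a measurable, possibly randomized, map from the data to an orthogonal matrix $Q$, a unit vector $v$, or a projection $P$. It is* equivariant *if, for every orthogonal $R$, its output at $YR'$ is distributed as $RQ$, $Rv$, or $RPR'$, where $Q$, $v$, or $P$ is its output at $Y$.*

A rule may use the whole data matrix, and it may even be designed with knowledge of the population eigenvalues. Eigenvectors of exponentially weighted or spatial-sign covariance matrices are examples of equivariant rules.

For random vectors, $Z\preceq Z'$ means that $\mathbb E\,G(Z)\le\mathbb E\,G(Z')$ for every bounded measurable $G$ that is nondecreasing in each coordinate. It suffices to test continuous $G$. Equivalently, the two vectors can be coupled so that $Z\le Z'$ in every coordinate almost surely (Kamae et al., 1977).

**Theorem 3.1.** *Under Assumption 3.1, every equivariant rule $Q$ satisfies*
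$$
\rho(U,\Sigma)\preceq\rho(Q,\Sigma), \tag{3.1}
$$
*both conditionally on $\boldsymbol\lambda$ and unconditionally.*

No eigenvalue gap is needed, and $N$ may exceed $T$ by any amount. The sample eigenvectors can be far from the population ones, and still no equivariant rule does better under any monotone loss. Because the statement is conditional, it remains valid when the number of factors is chosen from the sample eigenvalues.

The next theorem concerns individual portfolios.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $g$ be nondecreasing. Conditionally on $\boldsymbol\lambda$, the following statements hold.*

*(a) $u_1'g(\Sigma)u_1\preceq u_2'g(\Sigma)u_2\preceq\dots\preceq u_N'g(\Sigma)u_N$.*

*(b) Every equivariant unit vector $v$ satisfies $u_1'g(\Sigma)u_1\preceq v'g(\Sigma)v\preceq u_N'g(\Sigma)u_N$.*

*(c) If $g(\Sigma)$ is not scalar and $\lambda_i<\lambda_j$, then $\mathbb E[u_i'g(\Sigma)u_i\mid\boldsymbol\lambda]<\mathbb E[u_j'g(\Sigma)u_j\mid\boldsymbol\lambda]$.*

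With $g(x)=x$, an eigenvector portfolio that looks riskier in sample is stochastically riskier out of sample. With $g$ the indicator of $[\tau_N,\infty)$, the first principal component makes the stochastically smallest angle with the leading population eigenspace.

We now drop equivariance. Let $\mathcal R(\phi,\Sigma)$ be the expected loss of a rule $\phi$, and let $dR$ denote Haar probability measure on the orthogonal group.

**Theorem 3.3.** *Let Assumption 3.1 hold, and let the loss be a monotone loss, $\mathcal L^R$, or $\mathcal L^F$.*

*(a) Every rule $\phi$ satisfies*
$$
\int\mathcal R(\phi,R\Sigma R')\,dR\ \ge\ \mathcal R(\mathrm{PCA},\Sigma). \tag{3.2}
$$

*(b) If a class $\mathcal C$ of covariance matrices is closed under $\Sigma\mapsto R\Sigma R'$, then*
$$
\inf_\phi\ \sup_{\Sigma\in\mathcal C}\mathcal R(\phi,\Sigma)=\sup_{\Sigma\in\mathcal C}\mathcal R(\mathrm{PCA},\Sigma).
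$$

*(c) For $\mathcal L^R$ and $\mathcal L^F$, suppose that $k\le T$ and that $\Sigma$ is not scalar. Then (3.2) is strict unless $\phi$ equals PCA almost surely. In particular, PCA is admissible and uniquely minimax on $\{R\Sigma R':R\text{ orthogonal}\}$.*

Part (b) covers any class defined through eigenvalues, such as spiked models or polynomial decay. Any formula or bound for the worst-case risk of PCA on such a class is therefore one for the minimax risk, with the same constant. The same applies to excess reconstruction error, since (3.2) survives the subtraction of a function of the spectrum.

**Corollary 3.1.** *Under Assumption 3.1, the residual array of PCA is stochastically nonincreasing in $T$. If $\Sigma$ is not scalar, its risks under $\mathcal L^R$ and $\mathcal L^F$ are strictly decreasing in $T$ for $T\ge k$.*

**Remark 3.1.** Suppose that $\Sigma$ has two distinct eigenvalues, the larger with multiplicity $k$. Then the principal angles between the factor space and the population eigenspace are increasing functions of the $\rho_{k,j}$; see (A.4). In this case PCA stochastically minimizes all principal angles jointly. ■

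## 4 Optimal Shrinkage Preserves Order

### 4.1 Finite-Sample Oracle

Consider the estimators
$$
\widehat\Sigma_\delta:=U\operatorname{Diag}(\delta_1,\dots,\delta_N)U', \tag{4.1}
$$
where the $\delta_i>0$ are arbitrary measurable functions of $\boldsymbol\lambda$. Let $\delta^\uparrow$ be the vector $\delta$ sorted in increasing order, and define
$$
\bar d_i:=\mathbb E[u_i'\Sigma u_i\mid\boldsymbol\lambda].
$$
We adopt the hypothesis on the signal made by Ledoit and Wolf (2014).

**Assumption 4.1** (Signal). *The vector $m/\|m\|$ is uniform on the unit sphere and independent of $(Y,U)$.*

**Theorem 4.1.** *Let Assumptions 3.1 and 4.1 hold. Measure risk by the conditional expectation of (2.1) given $\boldsymbol\lambda$.*

*(a) The choice $\delta=\bar d$ minimizes risk in the class (4.1). It satisfies $\bar d_1\le\dots\le\bar d_N$. If $\Sigma$ is not scalar, then $\bar d_i<\bar d_j$ whenever $\lambda_i<\lambda_j$.*

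*(b) Replacing $\delta$ by $\delta^\uparrow$ never increases risk. It strictly reduces risk if $\Sigma$ is not scalar and some pair has $\lambda_i<\lambda_j$ but $\delta_i>\delta_j$.*

*(c) Statement (b) also holds for every loss that, up to a term depending only on $\Sigma$, has the form*
$$
\operatorname{Tr}[g_0(\widehat\Sigma)]-\operatorname{Tr}[g_1(\widehat\Sigma)g_2(\Sigma)]
$$
*with $g_1$ and $g_2$ strictly increasing.*

The vector $\bar d$ is an oracle, since it depends on the population eigenvalues. Sorting is *bona fide*: it can be appended to any shrinkage formula. Part (c) covers the squared Frobenius losses for $\Sigma$, $\Sigma^{-1}$, $\Sigma^{1/2}$, and $\log\Sigma$, as well as the inverse Stein loss. Stein's loss, for which $g_2(x)=-1/x$, is the case of Sheena and Takemura (1992).

### 4.2 Large-Dimensional Oracle

Now let $N/T\to c\in(0,1)\cup(1,\infty)$, and let the population eigenvalues have a limiting distribution $H$. Denote by $F$ the corresponding limiting distribution of the sample eigenvalues. The boundary value $s(x)$ of the Stieltjes transform of $cF+(1-c)\mathbb 1_{[0,\infty)}$ solves
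$$
s=-\left[x-c\int\frac{\tau}{1+\tau s}\,dH(\tau)\right]^{-1}. \tag{4.2}
$$
The optimal shrinkage function of Ledoit and Wolf (2014, Theorem 4.1) is defined on $\operatorname{Supp}(F)$ by
$$
d^*(x):=\frac1{x|s(x)|^2}\quad(x>0),\qquad d^*(0):=\frac1{(c-1)s(0)}\quad(c>1).
$$
It depends only on $c$ and $H$, so normality plays no role in the next result.

**Theorem 4.2.** *Let $H$ be supported in $[\underline h,\overline h]\subset(0,\infty)$ and have variance $\sigma_H^2$. For all $x_1<x_2$ in $\operatorname{Supp}(F)$,*
$$
d^*(x_2)-d^*(x_1)\ \ge\ \frac{c\,\underline h^4\,\sigma_H^2}{(1+\sqrt c)^4\,\overline h^6}\,(x_2-x_1). \tag{4.3}
$$
*In particular, $d^*$ is strictly increasing unless $H$ is a point mass.*

The bound holds across gaps in the support and includes the null eigenvalues when $c>1$.

## 5 Limits of the Results

One might hope that Theorem 3.1 extends to every natural measure of the quality of a factor space, or that Theorem 3.2 needs only moment conditions. Neither is true.

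**Proposition 5.1.**

*(a) Let Assumption 3.1 hold with $N=4$, $T\ge4$, and $k=2$. There are a covariance matrix with $\tau_2<\tau_3$ and an equivariant rule for which both of the following hold. The smallest principal angle to the population eigenspace is not stochastically smaller for PCA than for the rule. The largest eigenvalue of $B_2'\Sigma B_2$ is not stochastically larger for PCA than for the rule.*

*(b) There is a model $Y=X\Sigma^{1/2}$, with bounded i.i.d. standardized entries in $X$, in which $\mathbb E[u_N'\Sigma u_N]<\mathbb E[u_1'\Sigma u_1]$.*

Part (a) explains the form of Theorem 3.1. When $\Sigma$ is known, the same factors minimize every residual eigenvalue and maximize every eigenvalue of the factor covariance matrix. Only the first property survives estimation in general.

## 6 Conclusion

For Gaussian returns and the losses studied here, the sample eigenvectors can be improved only by favoring some orientations of the covariance matrix at the expense of others. Their in-sample ranking is also correct out of sample, in the sense of stochastic dominance. The $N$ free parameters of nonlinear shrinkage can therefore be restricted to increasing sequences at no cost.

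Two questions are left open. One is whether PCA is exactly minimax for the spectral-norm distance between subspaces when $1<k<N-1$ and the spectrum is general. The other is which non-Gaussian or serially dependent models retain the ordering.

## A Mathematical Proofs

### A.1 Preliminaries

Fix real numbers $b_1\le\dots\le b_N$. Let $\nu$ be the law of $R\operatorname{Diag}(b)R'$ for Haar-distributed $R$. For a symmetric matrix $A$, define the probability measure
$$
\pi_A(dM)\propto e^{\operatorname{Tr}(AM)}\,\nu(dM),
$$
with expectation $\mathbb E_A$. For continuous $\varphi$, the quantity $\mathbb E_A\varphi(M)$ is continuous in $(A,b)$. Since $\preceq$ is preserved under weak limits, stochastic inequalities need only be proved for a dense set of parameters. The standard basis is $e_1,\dots,e_N$.

Let $W$ be a subspace of dimension $n$, with orthogonal projection $P$. Let $\gamma_1\le\dots\le\gamma_n$ be the eigenvalues of the compression $PMP$, viewed as an operator on $W$. For a fixed index $j$, let $\Pi=\Pi(M)$ be the projection on the eigenspace of $\gamma_j$ inside $W$. Define
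$$
\iota(M):=(\mathbb I-2\Pi)M(\mathbb I-2\Pi),\qquad \xi(M):=2\operatorname{Tr}[A(\mathbb I-P)M\Pi]. \tag{A.1}
$$

**Lemma A.1** (Reflection Identity). *If $\varphi$ is bounded and measurable and $\varphi\circ\iota=\varphi$, then*
$$
\mathbb E_A[\varphi\,\xi]=\mathbb E_A[\varphi\,\xi\tanh\xi].
$$

*Proof.* Put $J(M):=\mathbb I-2\Pi(M)$. This matrix commutes with $P$ and with $PMP$, so $M$ and $\iota(M)$ have the same compression to $W$. Hence $\Pi\circ\iota=\Pi$, and $\iota$ is an involution.

We next show that $\iota$ preserves $\nu$. Let $\mathcal K$ be the group of orthogonal matrices that act as the identity on $W^\perp$. Then $J(M)\in\mathcal K$, and $J(KMK')=KJ(M)K'$ for $K\in\mathcal K$. Therefore
$$
\iota(KMK')=[KJ(M)]\,M\,[KJ(M)]'.
$$
Take $M\sim\nu$ and an independent Haar element $K$ of $\mathcal K$. Given $M$, the matrix $KJ(M)$ is again Haar on $\mathcal K$. Thus $KMK'$ and $\iota(KMK')$ both have law $\nu$.

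Since $\Pi M(P-\Pi)=0$,
$$
M-\iota(M)=2\left[(\mathbb I-P)M\Pi+\Pi M(\mathbb I-P)\right].
$$
It follows that $\operatorname{Tr}(AM)-\operatorname{Tr}(A\,\iota(M))=2\xi(M)$, and in particular $\xi\circ\iota=-\xi$. The density of $\pi_A$ with respect to $\nu$ is therefore $e^{\xi}f$ for a function $f$ with $f\circ\iota=f$. Symmetrizing under $\iota$ shows that both sides of the claimed identity equal $\int\varphi\,\xi\sinh(\xi)f\,d\nu$. ■

A *flag* $\mathcal W$ is a chain of subspaces $W_1\subset\dots\subset W_{N-1}$ with $\dim W_n=n$. Let $\Gamma(M,\mathcal W)=(\gamma_{n,j})$ collect the ordered eigenvalues of the compressions of $M$ to all the $W_n$.

**Proposition A.1.** *Let $M\sim\pi_A$. For every flag $\mathcal W$, the array $\Gamma(M,e^{tA}\mathcal W)$ is stochastically nondecreasing in $t\in\mathbb R$.*

*Proof.* By continuity we may assume that the $b_i$ are distinct. By mollification it suffices to show that
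$$
\Psi(t):=\mathbb E_A\,G\big(\Gamma(M,e^{tA}\mathcal W)\big)
$$
is nondecreasing when $G$ is nondecreasing and continuously differentiable. Since the flag is arbitrary, it is enough to prove that $\Psi'(0)$ exists and is nonnegative.

*Step 1: The compressions have simple eigenvalues almost surely.* The discriminant of the compression of $R\operatorname{Diag}(b)R'$ to $W_n$ is an analytic function of $R$. It is nonzero when the first $n$ columns of $R$ span $W_n$, and such $R$ exist in both components of the orthogonal group. It therefore vanishes only on a null set.

*Step 2: The velocity of each eigenvalue is $\xi$.* Let the columns of $C$ be an orthonormal basis of $W_n$, and put $P:=CC'$. The eigenvalues of the compression to $e^{tA}W_n$ are the roots $\gamma$ of
$$
\det\left[C'e^{tA}(M-\gamma\mathbb I)e^{tA}C\right]=0.
$$
Let $v\in W_n$ be a unit eigenvector of the compression for the simple eigenvalue $\gamma_{n,j}$. Then $(M-\gamma_{n,j}\mathbb I)v=(\mathbb I-P)Mv$, and first-order perturbation gives
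$$
\dot\gamma_{n,j}(0)=2v'A(M-\gamma_{n,j}\mathbb I)v=2v'A(\mathbb I-P)Mv=\xi_{n,j}. \tag{A.2}
$$
Here $\xi_{n,j}$ is the quantity in (A.1) for the subspace $W_n$ and the index $j$.

*Step 3: The corresponding reflection preserves the whole array.* It leaves the compression to $W_n$ unchanged, and hence also the compression to $W_l$ for $l<n$. For $l>n$, the orthogonal matrix $J$ maps $W_l$ onto itself. The compression to $W_l$ is thus conjugated and keeps its eigenvalues.

*Step 4: Conclusion.* By Weyl's inequality the eigenvalues are locally Lipschitz in $t$, uniformly in $M$, so we may differentiate under the expectation. By Step 3, Lemma A.1 applies to each term with $\varphi=\partial_{n,j}G(\Gamma)\ge0$. Hence
$$
\Psi'(0)=\sum_{n,j}\mathbb E_A\big[\partial_{n,j}G(\Gamma)\,\xi_{n,j}\big]=\sum_{n,j}\mathbb E_A\big[\partial_{n,j}G(\Gamma)\,\xi_{n,j}\tanh\xi_{n,j}\big]\ge0.\qquad\blacksquare
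$$

**Lemma A.2.** *Let $M\sim\pi_A$, let $h$ be nonincreasing, and for $z\ne0$ put $v_t:=e^{-tA}z/\|e^{-tA}z\|$. Then $v_t'h(M)v_t$ is stochastically nondecreasing in $t$. Its mean is strictly increasing if $z$ is not an eigenvector of $A$ and $h(b_1)>h(b_N)$.*

*Proof.* Only the values $h(b_i)$ matter, so we may take $h$ to be nonincreasing and Lipschitz on $\mathbb R$.

For the first claim we may assume that the $b_i$ are distinct. Let $v$ be a unit vector, and let $p_i$ be its squared coordinates in an eigenbasis of $M$. Let $\mu_1,\dots,\mu_{N-1}$ be the eigenvalues of the compression to $v^\perp$. By interlacing, $\mu$ lies in the box $\prod_l[b_l,b_{l+1}]$. Cramer's rule gives
$$
\sum_i\frac{p_i}{x-b_i}=\frac{\prod_l(x-\mu_l)}{\prod_i(x-b_i)},\qquad p_i=\frac{\prod_l(b_i-\mu_l)}{\prod_{r\ne i}(b_i-b_r)}. \tag{A.3}
$$
In the interior of the box we have $p_i>0$. Setting $x=\mu_l$ gives $\sum_ip_i/(b_i-\mu_l)=0$. Consequently
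$$
\frac{\partial}{\partial\mu_l}\sum_ih(b_i)p_i=-\sum_ip_i\,\frac{h(b_i)-h(\mu_l)}{b_i-\mu_l}\ge0 .
$$
Thus $v'h(M)v$ is a nondecreasing function of $\mu$ on the box. Since $v_t^\perp=e^{tA}z^\perp$, the first claim follows from Proposition A.1.

For the second claim we allow repeated $b_i$. Write $v=v_t$, $P=\mathbb I-vv'$, and $\psi(t)=\mathbb E_A[v'h(M)v]$. Since $\dot v=-PAv$,
$$
\psi'(t)=-2\,\mathbb E_A[v'APh(M)v].
$$
Let $\gamma_j,\Pi_j,\xi_j$ be as in (A.1) with $W=v^\perp$. Then $P=\sum_j\Pi_j/\operatorname{Tr}\Pi_j$ and $\xi_j=2v'A\Pi_jMv$. Define
$$
h_j(x):=\frac{h(x)-h(\gamma_j)}{x-\gamma_j},\qquad h_j(\gamma_j):=0,\qquad\kappa_j:=-v'h_j(M)v\ge0.
$$
From $\Pi_jv=0$ and $\Pi_j(M-\gamma_j\mathbb I)=\Pi_jMvv'$ we obtain
$$
\Pi_jh(M)v=\Pi_j(M-\gamma_j\mathbb I)h_j(M)v=-\kappa_j\Pi_jMv.
$$
Hence $-2v'APh(M)v=\sum_j\kappa_j\xi_j/\operatorname{Tr}\Pi_j$. The $j$th reflection fixes $v$, $\gamma_j$, and $\Pi_j$, so it preserves the bounded quantity $\kappa_j/\operatorname{Tr}\Pi_j$. Lemma A.1 yields
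$$
\psi'(t)=\sum_j\mathbb E_A\left[\frac{\kappa_j}{\operatorname{Tr}\Pi_j}\,\xi_j\tanh\xi_j\right]\ge0 .
$$

If $\psi'(t)=0$, then $\kappa_j\xi_j=0$ almost surely for all $j$. By continuity, $(PAv)'h(M)v=0$ for every $M$ with eigenvalues $b$. The vector $PAv$ is nonzero and orthogonal to $v$. It follows that $x'h(\operatorname{Diag}b)\,y=0$ for all orthonormal pairs $(x,y)$, which forces $h(b_1)=h(b_N)$. ■

**Reduction to $\pi_A$.** We use the standard link between equivariant and Bayes rules for a compact group. Draw an independent Haar matrix $R$, and put $\widetilde\Sigma:=R\Sigma R'$ and $\widetilde Y:=YR'$. Apply the rules to $\widetilde Y$, whose sample eigenvalues are still $\boldsymbol\lambda$ and whose sample eigenvectors we denote by $\widetilde U$. This *rotated experiment* has three properties.

1. The expected loss of any rule is the left-hand side of (3.2).
2. For an equivariant rule, $(\boldsymbol\lambda,Q'\widetilde\Sigma Q)$ has the same law as $(\boldsymbol\lambda,Q'\Sigma Q)$ has in the original experiment. The analogous statements hold for unit vectors and projections.
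3. Given $\widetilde Y$, $\widetilde U$, and the output of the rule, the matrix $M:=\widetilde U'\widetilde\Sigma^{-1}\widetilde U$ has law $\pi_A$. Here $b$ is the spectrum of $\Sigma^{-1}$ and
$$
A:=-\tfrac T2\Lambda .
$$

The first two properties follow by conditioning on $R$. The third is Bayes' formula, because $\det\widetilde\Sigma$ is constant. Note that $A$ depends only on $\boldsymbol\lambda$ and that its diagonal is nonincreasing.

### A.2 Proof of Theorem 3.1

Let $C$ consist of the first $N-k$ columns of $Q$. The Schur complement formula gives
$$
\Sigma-\Sigma B_k(B_k'\Sigma B_k)^{-1}B_k'\Sigma=C(C'\Sigma^{-1}C)^{-1}C'. \tag{A.4}
$$
Work in the rotated experiment and condition as in property 3. By (A.4), the residual array of the rule consists of the reciprocals of the entries of $\Gamma(M,\mathcal W)$. Here $W_n$ is spanned by the first $n$ columns of the now fixed matrix $\widetilde U'Q$. For PCA the flag is $\mathcal E$, with $E_n=\operatorname{span}(e_1,\dots,e_n)$. We claim that every flag satisfies
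$$
\Gamma(M,\mathcal W)\preceq\Gamma(M,\mathcal E). \tag{A.5}
$$

Suppose first that the diagonal of $A$ satisfies $a_1>\dots>a_N$ and that $W_n\cap E_n^\perp=\{0\}$ for all $n$. Then $W_n$ is the graph of a matrix $(Z_{ij})_{i>n,\,j\le n}$ over $E_n$. The subspace $e^{tA}W_n$ is the graph of $(e^{t(a_i-a_j)}Z_{ij})$, which tends to zero as $t\to\infty$. Thus $e^{tA}\mathcal W\to\mathcal E$, and Proposition A.1 gives (A.5). Such pairs $(A,\mathcal W)$ are dense, so (A.5) holds in general.

Taking reciprocals reverses the order. The law of $\Gamma(M,\mathcal E)$ depends on the conditioning variables only through $\boldsymbol\lambda$. Averaging over the others and using property 2 proves the conditional statement. Averaging over $\boldsymbol\lambda$ proves the unconditional one. ■

### A.3 Proof of Theorem 3.2

Put $h(x):=g(1/x)$. Given $\boldsymbol\lambda$, the variable $u_i'g(\Sigma)u_i$ is distributed as $e_i'h(M)e_i$ under $\pi_A$.

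If $\lambda_i=\lambda_j$, the laws for $i$ and $j$ coincide by symmetry. If $\lambda_i<\lambda_j$, apply Lemma A.2 with $z=e_i+e_j$. This vector is not an eigenvector of $A$, and $v_t$ runs from $e_i$ at $t=-\infty$ to $e_j$ at $t=+\infty$. This proves (a) and (c).

For (b), condition as in property 3 and take $z=\widetilde U'v$. If $A$ has distinct diagonal entries and $z_1z_N\ne0$, then $v_t$ runs from $\pm e_1$ through $z$ to $\pm e_N$. Lemma A.2 gives
$$
e_1'h(M)e_1\preceq z'h(M)z\preceq e_N'h(M)e_N .
$$
Continuity in $(A,z)$ removes the two restrictions. Averaging and property 2 complete the proof. ■

### A.4 Proofs of Theorem 3.3 and Corollary 3.1

For monotone losses, (3.2) follows from (A.5) and property 1, neither of which requires equivariance.

Each projection loss equals a function of the spectrum minus $\operatorname{Tr}[Pg(\Sigma)]$. Here $g(x)=x$ for $\mathcal L^R$, and $g(x)=2\cdot\mathbb 1\{x>\tau_{N-k}\}$ for $\mathcal L^F$. The measure $\pi_A$ is invariant under conjugation by diagonal sign matrices, so $\mathbb E_A\,g(M^{-1})$ is diagonal. By Theorem 3.2 its entries satisfy $\bar g_1\le\dots\le\bar g_N$.

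Condition as in property 3 and put $p_i:=\widetilde u_i'P\widetilde u_i$. These numbers lie in $[0,1]$ and sum to $k$. The conditional mean of $\operatorname{Tr}[Pg(\widetilde\Sigma)]$ is therefore
$$
\sum_i\bar g_ip_i\le\sum_{i>N-k}\bar g_i, \tag{A.6}
$$
with equality for PCA. This proves (a). Part (b) follows because a supremum is at least an average.

Under the conditions of (c), $\lambda_{N-k}<\lambda_{N-k+1}$ almost surely. Theorem 3.2(c) then gives $\bar g_{N-k}<\bar g_{N-k+1}$. Equality in (A.6) forces $p_i=1$ for all $i>N-k$, so $P$ is the PCA projection. All the Gaussian laws involved have the same null sets, which proves (c).

For the corollary, regard PCA on the first $T$ observations as an equivariant rule based on $T+1$ observations, and apply Theorems 3.1 and 3.3(c). This rule differs from PCA with positive probability: it does so whenever the last observation is sufficiently long and nearly orthogonal to the old factor space. ■

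### A.5 Proof of Theorem 4.1

The vector $z:=U'm/\|m\|$ is uniform on the sphere and independent of $(\boldsymbol\lambda,U)$. The loss (2.1) equals $w'U'\Sigma Uw$, where
$$
w_i:=\frac{z_i/\delta_i}{\sum_lz_l^2/\delta_l}.
$$
As shown in Section A.4, $\mathbb E[U'\Sigma U\mid\boldsymbol\lambda]=\operatorname{Diag}(\bar d)$. Given $(\boldsymbol\lambda,z)$, the expected loss is thus $\sum_i\bar d_iw_i^2$. Subject to $w'z=1$, this is minimized by $w_i\propto z_i/\bar d_i$, which corresponds to $\delta=\bar d$. Theorem 3.2 gives the rest of (a).

For (b), write the risk as $\sum_i\bar d_i\eta_i(\delta)$, where $\eta_i(\delta)$ is the mean of $w_i^2$ over $z$. We claim that $\delta_i>\delta_j$ implies $\eta_i<\eta_j$.

Write $(z_i,z_j)=r(\cos\theta,\sin\theta)$ and condition on the other coordinates, so that $r$ is fixed and $\theta$ is uniform. Put
$$
a:=r^{-2}\sum_{l\ne i,j}z_l^2/\delta_l,\qquad p:=a+1/\delta_i,\qquad q:=a+1/\delta_j .
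$$
Differentiate the identity $\mathbb E[(p\cos^2\theta+q\sin^2\theta)^{-1}]=(pq)^{-1/2}$ in $p$ and in $q$. This shows that the conditional means of $w_i^2$ and $w_j^2$ are
$$
\frac1{2r^2\sqrt{pq}\,(a\delta_i^2+\delta_i)}\qquad\text{and}\qquad\frac1{2r^2\sqrt{pq}\,(a\delta_j^2+\delta_j)},
$$
which proves the claim.

Now let $i<j$ and $\delta_i>\delta_j$. Exchanging $\delta_i$ and $\delta_j$ exchanges $\eta_i$ and $\eta_j$ and leaves the other $\eta_l$ unchanged. It lowers the risk by
$$
(\bar d_j-\bar d_i)(\eta_j-\eta_i)\ge0.
$$
This is positive if $\lambda_i<\lambda_j$ and $\Sigma$ is not scalar. Finitely many such exchanges sort $\delta$, and we may begin with any inverted pair. This proves (b).

For (c), the same exchange lowers the risk by
$$
[g_1(\delta_i)-g_1(\delta_j)]\times\mathbb E\left[u_j'g_2(\Sigma)u_j-u_i'g_2(\Sigma)u_i\mid\boldsymbol\lambda\right],
$$
and Theorem 3.2 applies again. ■

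### A.6 Proof of Theorem 4.2

We use the following standard facts (Silverstein and Choi, 1995; Ledoit and Péché, 2011). The function $s$ is continuous on $(0,\infty)$, where $F$ has density $\operatorname{Im}s/(c\pi)$. Zero belongs to $\operatorname{Supp}(F)$ only if $c>1$, and then $s(0)$ is the positive solution of (4.2) at $x=0$. By continuity of $x|s(x)|^2$, it suffices to treat points $x_1<x_2$ at which either $\operatorname{Im}s(x)>0$ or $x=0$.

*Step 1: A common representation.* We show that for each such $x$ there is a monic quadratic $D_x$, positive on $[\underline h,\overline h]$, with
$$
\int\frac{c\tau^2}{D_x(\tau)}\,dH(\tau)=1,\qquad\int\frac{c\tau}{D_x(\tau)}\,dH(\tau)=\frac1{d^*(x)}. \tag{A.7}
$$
For $x>0$ put $\omega:=-1/s(x)$, so that $d^*(x)=|\omega|^2/x$. Equation (4.2) becomes
$$
x=\omega+c\int\frac{\tau\omega}{\omega-\tau}\,dH(\tau). \tag{A.8}
$$
Take imaginary parts of (A.8), and of (A.8) divided by $\omega$. This gives (A.7) with $D_x(\tau)=|\omega-\tau|^2$. For $x=0$, equation (4.2) reads $c\int\tau s/(1+\tau s)\,dH=1$. This gives (A.7) with $D_0(\tau)=\tau(\tau+1/s(0))$.

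By (A.7), $1/d^*(x)$ is an average of $1/\tau$, so $d^*(x)\in[\underline h,\overline h]$. Moreover,
$$
D_x(\tau)\le(1+\sqrt c)^2\,\overline h^2\qquad\text{on }[\underline h,\overline h]. \tag{A.9}
$$
For $x>0$ this holds because (A.7) forces $|\omega-\tau|\le\sqrt c\,\tau$ at some point of $\operatorname{Supp}(H)$. For $x=0$ it holds because $1/s(0)=(c-1)d^*(0)\le(c-1)\overline h$.

*Step 2: A single crossing.* The difference $D_{x_1}-D_{x_2}$ is affine. By the first identity in (A.7), it vanishes at some $\tau_0\in[\underline h,\overline h]$. Write it as $\beta(\tau-\tau_0)$. We claim that
$$
\beta\ge(\underline h/\overline h)(x_2-x_1). \tag{A.10}
$$
If $x_1=0$, evaluation at $\tau=0$ gives $\beta\tau_0=|\omega_2|^2=x_2d^*(x_2)$, which implies (A.10).

If $x_1>0$, then $\beta=2\operatorname{Re}(\omega_2-\omega_1)$. Monotonicity of this real part is familiar from the additive model of Biane (1997), and here is a direct argument. Subtracting two copies of (A.8) gives
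$$
x_2-x_1=(\omega_2-\omega_1)(1-\chi),\qquad\chi:=\int\frac{c\tau^2\,dH(\tau)}{(\omega_1-\tau)(\omega_2-\tau)} .
$$
By (A.7) and the Cauchy–Schwarz inequality, $|\chi|\le1$. Also $\chi\ne1$, because $x_1\neq x_2$. Hence $\operatorname{Re}[1/(1-\chi)]\ge1/2$, and $\beta\ge x_2-x_1$.

*Step 3: Conclusion.* Using both identities in (A.7),
$$
\frac1{d^*(x_1)}-\frac1{d^*(x_2)}=\int\Big(\frac1{\tau_0}-\frac1\tau\Big)\Big(\frac{c\tau^2}{D_{x_2}}-\frac{c\tau^2}{D_{x_1}}\Big)dH=c\beta\int\frac{\tau(\tau-\tau_0)^2}{\tau_0D_{x_1}D_{x_2}}\,dH .
$$
Insert (A.9), (A.10), $\tau/\tau_0\ge\underline h/\overline h$, and $\int(\tau-\tau_0)^2dH\ge\sigma_H^2$. Multiplying by $d^*(x_1)d^*(x_2)\ge\underline h^2$ yields (4.3). ■

### A.7 Proof of Proposition 5.1

(a) Fix $0<\lambda_1<\dots<\lambda_4$. Let $\Sigma^{-1}$ have eigenvalues $1,1,1+\beta_2,1+\beta_1$, with $\beta_1>\beta_2>0$. Given $\boldsymbol\lambda$,
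$$
U'\Sigma^{-1}U=\mathbb I+\beta_1xx'+\beta_2zz',
$$
where the orthonormal pair $(x,z)$ has density proportional to $\exp[-T(\beta_1x'\Lambda x+\beta_2z'\Lambda z)/2]$. In these coordinates the leading population eigenspace is $\{x,z\}^\perp$.

Consider the planes $V_j:=\operatorname{span}(e_j,e_4)$ for $j=2,3$. PCA selects $V_3$. The squared sine of the smallest principal angle of $V_j$ is
$$
\theta_j:=\min_{v\in V_j,\ \|v\|=1}\left[(v'x)^2+(v'z)^2\right].
$$
It is the smaller eigenvalue of a $2\times2$ matrix with determinant $(x_jz_4-x_4z_j)^2$ and trace $x_j^2+x_4^2+z_j^2+z_4^2$.

First let $\beta_1\to\infty$ with $\beta_2$ fixed. The marginal density of $x$ is proportional to $\exp(-T\beta_1x'\Lambda x/2)$ times a fixed positive continuous function. The conditional law of $z$ is weakly continuous in $x$. By Laplace's method, $\sqrt{\beta_1}(x_2,x_3,x_4)$ converges in law to independent centered normals with variances
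$$
\sigma_i^2:=\frac1{T(\lambda_i-\lambda_1)}.
$$
Jointly, $z$ converges to an independent unit vector in $e_1^\perp$ with density proportional to $\exp(-T\beta_2z'\Lambda z/2)$. Therefore
$$
\beta_1\theta_j\ \xrightarrow{d}\ \frac{\sigma_j^2z_4^2+\sigma_4^2z_j^2}{z_j^2+z_4^2}\,Z^2, \tag{A.11}
$$
where $Z$ is standard normal and independent of $z$.

Next let $\beta_2\to\infty$. Then $z_2^2\to1$, while $z_4/z_3$ converges in law to a scaled Cauchy variable. The fraction in (A.11) tends to $\sigma_4^2$ for $j=2$. For $j=3$ it tends to a variable that almost surely exceeds $\sigma_4^2$. All the limit laws in (A.11) are continuous. Hence, for $\beta_2$ large and then $\beta_1$ large,
$$
\Pr(\beta_1\theta_2\le1\mid\boldsymbol\lambda)>\Pr(\beta_1\theta_3\le1\mid\boldsymbol\lambda).
$$

By continuity this inequality holds on a neighborhood of the chosen $\boldsymbol\lambda$, which has positive probability. The rule that selects $\operatorname{span}(u_2,u_4)$ on this neighborhood and agrees with PCA elsewhere is equivariant. It has a strictly higher probability than PCA of a small angle.

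Finally, one minus the largest eigenvalue of the factor covariance matrix on $V_j$ equals
$$
\min_{v\in V_j,\ \|v\|=1}\left[\frac{\beta_1}{1+\beta_1}(v'x)^2+\frac{\beta_2}{1+\beta_2}(v'z)^2\right].
$$
After multiplication by $\beta_1$, this has the same limit (A.11). The parameters and the neighborhood can therefore be chosen to give both conclusions.

(b) Let $N=2$ and $T=1$. Let $\Sigma$ have eigenvalues $1$ and $2$, with $(1,1)'$ an eigenvector for the eigenvalue $1$. Let the entries of $X$ be standardized Bernoulli variables with success probability $1/10$. With probability at least $0.81$ the two entries are equal, and then $u_2'\Sigma u_2-u_1'\Sigma u_1=-1$. This difference never exceeds $1$, so its expectation is negative. ■
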